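Claude

*Autonomous unpublished manuscript*

# THIN SETS FOR COMBINED STOCHASTIC CONTROL AND SECOND ORDER RECTIFIABILITY

**Abstract**

We ask which subsets of $\mathbf R^n$ have Green measure zero for every system under combined stochastic and impulse control whose noise has rank at least $k$, where $1\le k<n$. Among Borel sets of $\sigma$-finite $k$-dimensional Hausdorff measure, they are exactly those which meet every $k$-dimensional $C^2$ submanifold in a null set. The proof also gives a converse to Itô's formula for nondegenerate noise. It further shows that every rectifiable varifold of locally bounded first variation in $\mathbf R^n$ is $C^2$-rectifiable, without integrality or a lower density bound.

## 1. Introduction

A firm manages $n$ stocks which are exposed to random shocks. It may change their drifts and volatilities continuously, and it may shift them by impulses whenever it likes, but at least $k$ independent sources of noise always remain. The firm would like the vector of stocks to lie exactly on a given $k$-dimensional target surface, at least for a positive amount of time. If the surface is $C^2$, Itô's formula shows how to arrange this. Can it be done for a rougher surface, if the firm is free to leave the surface and return as often as it wishes?

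This is a question about *Green measures*. In the verification theorem of Brekke and Øksendal [BØ2], the candidate value function must be "stochastically $C^2$", and the Hamilton-Jacobi-Bellman inequality is only required almost everywhere for the Green measure. Following [BØ1], the candidate may fail to be $C^2$ on a set which is thin for this measure. For nondegenerate noise every Lebesgue null set is thin. But [BØ2] allows degenerate noise, and then it is not clear which sets can be neglected.

We determine these sets in the critical dimension. A Borel set of $\sigma$-finite $k$-dimensional measure is thin for all controls with noise of rank at least $k$ if and only if it meets every $k$-dimensional $C^2$ submanifold in a null set (Theorem 4.1). This follows from a structure theorem for measures satisfying a second order differential inequality (Theorem 3.3).

The closest earlier results belong to geometric measure theory. Covering by $C^1$ manifolds was obtained for varifolds by Allard [A], and for measures under general linear differential constraints in [ADHR]. Covering by $C^2$ manifolds was proved by Menne [M] for *integral* varifolds of locally bounded first variation, after work of Schätzle [Sc] in codimension one. Santilli [Sa] treated rectifiable varifolds with bounded mean curvature and a uniform lower density bound. Green measures have neither integer multiplicities nor lower density bounds. Our theorem needs neither, and so it also removes these hypotheses from the rectifiability statement for varifolds (Corollary 4.5). As far as we know, this is new. We do not recover Menne's additional identification of the mean curvature.

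The proof uses Kato's inequality [Ka], truncation of Sobolev functions [CZ], [L], and the absolute continuity theorem of [BKR]. Testing a measure with small functions whose derivatives stay bounded is familiar from the first order theory, see [AM]. Our contribution is to construct second order test functions by penalizing the $L^1$ distance to the rough surface, and to play them against Kato's inequality.

## 2. Green measures of combined stochastic controls

In [BØ2] the state satisfies

$$dX_t=b(X_t,u_t)\,dt+\sigma(X_t,u_t)\,dB_t \tag{2.1}$$

between the intervention times $\tau_1\le\tau_2\le\cdots$, at which it jumps. It is observed up to an exit or explosion time $T$, and the $\tau_j$ do not accumulate before $T$. Collecting the drift and the impulses in one term, we arrive at the following larger class, which also contains non-Markov and singular controls.

**DEFINITION 2.1.** A *controlled process* in $\mathbf R^n$ is a process

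$$X_t=x+\int_0^t\sigma_s\,dB_s+V_t,\qquad 0\le t<T. \tag{2.2}$$

Here $B$ is a Brownian motion of any finite dimension on a filtered probability space satisfying the usual conditions, $T\le\infty$ is a stopping time, $\sigma$ is progressively measurable, and $V$ is adapted and right continuous. We require that

$$K_t:=\int_0^t|\sigma_s|^2ds+\operatorname{Var}_{[0,t]}V<\infty\qquad\text{for } t<T.$$

For Borel sets $H\subset\mathbf R^n$ put

$$G_k(H)=E\Big[\int_0^T 1_H(X_t)\,1_{\{\operatorname{rank}\sigma_t\ge k\}}\,dt\Big]. \tag{2.3}$$

Thus $G_0$ is the Green measure, and $G_k=G_0$ if the noise always has rank at least $k$. We call a Borel set $\Gamma$ *$k$-thin* if $G_k(\Gamma)=0$ for every controlled process. Some condition on the rank is needed, since a process without noise can rest at any point.

We write $A:A'=\operatorname{tr}(A^TA')$, $|A|^2=A:A$ and $\|\psi\|_{C^1}=\sup|\psi|+\sup|\nabla\psi|$. Lebesgue and Hausdorff measure are denoted by $\mathcal L^k$ and $\mathcal H^k$. Submanifolds are embedded, and $\operatorname{sign}0=0$.

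**DEFINITION 2.2.** Let $S\subset\mathbf R^n$ be open and $\mu$ a nonnegative Radon measure on $S$. Let $a$ be a locally $\mu$-integrable Borel field of symmetric positive semidefinite $n\times n$ matrices. We call $(\mu,a)$ a *Green pair* if for each compact $Z\subset S$ there is a constant $C_Z$ such that

$$\int a:D^2\psi\,d\mu\le C_Z\|\psi\|_{C^1} \tag{2.4}$$

for all nonnegative $\psi\in C^2$ supported in $Z$.

**LEMMA 2.3.** *Let $X$ be a controlled process with $E[K_{T-}]\le R<\infty$. Define*

$$M(H)=E\Big[\int_0^T1_H(X_t)\,\sigma_t\sigma_t^T\,dt\Big],\qquad \mu=\operatorname{tr}M,\qquad a=\frac{dM}{d\mu}.$$

*Then $\mu(\mathbf R^n)\le R$, and $(\mu,a)$ is a Green pair on $\mathbf R^n$ with $C_Z=2(1+R)$. Moreover $G_1\ll\mu$, and*

$$\operatorname{range}\sigma_t\subset\operatorname{range}a(X_t)\qquad P\otimes dt\text{-a.e. on }\{t<T\}. \tag{2.5}$$

*Proof.* Let $0\le\psi\in C_c^2(\mathbf R^n)$. In Itô's formula for $\psi(X_t)$, the terms coming from $V$, including its jumps, are bounded by $K_t\sup|\nabla\psi|$. Hence for $t<T$

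$$\frac12\int_0^t\sigma_s\sigma_s^T:D^2\psi(X_s)\,ds+\int_0^t\nabla\psi(X_s)\cdot\sigma_s\,dB_s\le\sup\psi+K_t\sup|\nabla\psi|.$$

The stochastic integral, stopped at $T$, is an $L^2$-bounded martingale. Letting $t\uparrow T$ and taking expectations gives (2.4).

Since $\mu(H)=E\int_0^T1_H(X_t)|\sigma_t|^2dt$, we have $\mu(\mathbf R^n)\le R$ and $G_1\ll\mu$. Finally, if $Q(z)$ is the orthogonal projection onto $\ker a(z)$, then

$$E\int_0^T|Q(X_t)\sigma_t|^2dt=\int Q:a\,d\mu=0,$$

which proves (2.5). □

**REMARK 2.4.** For any controlled process, the times $T_j=T\wedge\inf\{t:K_t\ge j\}$ increase to $T$ and satisfy $K_{T_j-}\le j$. So in proving statements about almost every $(\omega,t)$ we may assume that Lemma 2.3 applies.

## 3. Second order rectifiability

We use three known facts.

**(F1)** If $(\nu,A)$ is a Green pair on $\mathbf R^k$, then $(\det A)^{1/k}\nu\ll\mathcal L^k$. See [BKR] or [BKRS, §1.5].

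**(F2)** If $v\in W^{2,2}_{\rm loc}(\mathbf R^k)$, there are $g_1,g_2,\ldots\in C^2(\mathbf R^k)$ such that the sets $\{v=g_i\}$ cover almost all of $\mathbf R^k$. See [CZ], [L].

**(F3)** There is a constant $c=c(k)$ with the following property. For all $v\in W^{2,2}(\mathbf R^k)$ and $L,r>0$ there is $w\in W^{2,\infty}(\mathbf R^k)$ such that

$$r^{-2}|w|+r^{-1}|\nabla w|+|D^2w|\le cL\quad\text{a.e.},$$

$$\mathcal L^k\{w\ne v\}\le \frac{c}{L^2}\int\big(r^{-4}v^2+r^{-2}|\nabla v|^2+|D^2v|^2\big)\,dx.$$

For $r=1$ this is the usual truncation, obtained by Whitney extension from the set where the maximal function of $|v|+|\nabla v|+|D^2v|$ is at most $L$. See [L], [BH], [FJM, Appendix]. The general case follows by applying it to $r^{-2}v(r\,\cdot)$.

The first lemma shows that, in a suitable limit, Kato's inequality can be restricted to an arbitrary Borel set. This lets us ignore what the process does while it is away from the surface.

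**LEMMA 3.1.** *Let $(\mu,a)$ be a Green pair on $S$.*

*a) If $\varphi\in C^2(\mathbf R^n)$, then $a\nabla\varphi=0$ $\mu$-a.e. on $\{\varphi=0\}$.*

*b) Suppose that $\varphi_j\in C^2(\mathbf R^n)$, that $\varphi_j$ and $\nabla\varphi_j$ tend to $0$ locally uniformly, and that $|D^2\varphi_j|\le\Lambda$ for all $j$. Then*

$$\limsup_{j\to\infty}\int_H\operatorname{sign}(\varphi_j)\;a:D^2\varphi_j\,d\mu\le0 \tag{3.1}$$

*for every Borel set $H$ with compact closure in $S$.*

*Proof.* Fix $0\le\chi\in C_c^\infty(S)$, and put $\theta(t)=\sqrt{t^2+\delta^2}$ with $\delta>0$. For $\psi=\chi\,\theta(\varphi)$ we have

$$a:D^2\psi=\chi\theta'(\varphi)\,a:D^2\varphi+\chi\theta''(\varphi)\,a\nabla\varphi\cdot\nabla\varphi+2\theta'(\varphi)\,a\nabla\chi\cdot\nabla\varphi+\theta(\varphi)\,a:D^2\chi.$$

Since $|\theta'|\le1$, inequality (2.4) gives

$$\int\chi\big[\theta'(\varphi)\,a:D^2\varphi+\theta''(\varphi)\,a\nabla\varphi\cdot\nabla\varphi\big]d\mu\le C_\chi\Big(\delta+\sup_{\operatorname{supp}\chi}(|\varphi|+|\nabla\varphi|)\Big), \tag{3.2}$$

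where $C_\chi$ does not depend on $\varphi$ or $\delta$.

a) We have $\theta''\ge0$ and $\theta''(0)=1/\delta$. Multiply (3.2) by $\delta$ and let $\delta\to0$. This gives $\int_{\{\varphi=0\}}\chi\,a\nabla\varphi\cdot\nabla\varphi\,d\mu=0$, and the claim follows because $a\ge0$.

b) Take $\varphi=\varphi_j$ in (3.2) and drop the term containing $\theta''$. Letting first $\delta\to0$ and then $j\to\infty$, we get

$$\limsup_j\int\chi\operatorname{sign}(\varphi_j)\,a:D^2\varphi_j\,d\mu\le0.$$

Hence the left side of (3.1) is at most $\Lambda\int|1_H-\chi|\,|a|\,d\mu$. This can be made arbitrarily small by the choice of $\chi$. □

The second lemma constructs functions which will violate (3.1) on a rough graph.

**LEMMA 3.2.** *Let $F_0\subset\mathbf R^k$ be a Borel set of positive measure, and $A$ a Borel field of symmetric positive definite matrices on $F_0$. Let $h:F_0\to\mathbf R$ be a Borel function such that*

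$$\mathcal L^k\{x\in F_0:h(x)=g(x)\}=0\qquad\text{for all }g\in C^2(\mathbf R^k). \tag{3.3}$$

*Then there are a Borel set $F\subset F_0$ and functions $w_\varepsilon\in C^\infty(\mathbf R^k)$, $0<\varepsilon<1$, such that $\|w_\varepsilon\|_{C^1}\to0$ as $\varepsilon\to0$, $\sup_\varepsilon\|D^2w_\varepsilon\|_\infty<\infty$, and*

$$\liminf_{\varepsilon\to0}\int_F\operatorname{sign}(w_\varepsilon-\varepsilon h)\;A:D^2w_\varepsilon\,dx>0. \tag{3.4}$$

*Proof.* The positive definite matrices are covered by countably many balls $\{|A-A_0|<\alpha/2\}$, where $\alpha>0$ is the least eigenvalue of the centre $A_0$. So we can choose $A_0$ and a Borel set $F\subset F_0$ such that

$$0<m:=\mathcal L^k(F)<\infty,\qquad h\text{ is bounded on }F,\qquad |A-A_0|\le\alpha/2\ \text{ on }F.$$

Below, $C$ denotes constants independent of $\varepsilon$ and $L$. By (F2) and (3.3),

$$v\ne\varepsilon h\ \text{ a.e. on }F,\qquad\text{for every }v\in W^{2,2}_{\rm loc}(\mathbf R^k). \tag{3.5}$$

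Put

$$J(v)=\int_F\operatorname{sign}(v-\varepsilon h)\,A:D^2v\,dx.$$

*Step 1: Penalization.* Let $v$ minimize the continuous, coercive, convex functional

$$I(v)=\frac12\int_{\mathbf R^k}(A_0\nabla v\cdot\nabla v+v^2)\,dx+\int_F|v-\varepsilon h|\,dx$$

over $W^{1,2}(\mathbf R^k)$. From $I(v)\le I(0)$ we get

$$\|v\|_2^2+\|\nabla v\|_2^2\le C\varepsilon. \tag{3.6}$$

Comparing $v$ with $v+t\eta$ and letting $t\to0$ from both sides, we find

$$\Big|\int(A_0\nabla v\cdot\nabla\eta+v\eta)\,dx\Big|\le\int_F|\eta|\,dx,\qquad\eta\in C_c^\infty(\mathbf R^k).$$

Therefore

$$A_0:D^2v-v=s\qquad\text{for a function }s\text{ with }|s|\le1_F. \tag{3.7}$$

Since $|\xi|^2\le\alpha^{-1}(1+A_0\xi\cdot\xi)$, Plancherel's theorem shows that $v\in W^{2,2}(\mathbf R^k)$ and

$$\|D^2v\|_2\le\sqrt m/\alpha. \tag{3.8}$$

Now (3.5) applies to $v$. By dominated convergence, $t\mapsto I(v+t\eta)$ is differentiable at $0$. Its derivative vanishes, so

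$$s=\operatorname{sign}(v-\varepsilon h)\in\{-1,1\}\qquad\text{a.e. on }F.$$

Using (3.6)–(3.8) and the Cauchy–Schwarz inequality, we obtain

$$J(v)=\int_Fs(s+v)\,dx+\int_Fs\,(A-A_0):D^2v\,dx\ \ge\ m-C\sqrt\varepsilon-\frac m2. \tag{3.9}$$

*Step 2: Truncation.* Apply (F3) to $v$ with $r=\varepsilon^{1/4}$. By (3.6) and (3.8), the resulting function $w$ and the set $N=\{w\ne v\}$ satisfy

$$\|w\|_{C^1}\le2cL\varepsilon^{1/4},\qquad\|D^2w\|_\infty\le cL,\qquad\mathcal L^k(N)\le C/L^2. \tag{3.10}$$

Almost everywhere outside $N$ we have $D^2w=D^2v$. Hence

$$|J(w)-J(v)|\le C\int_N(|D^2w|+|D^2v|)\,dx\le C\big(L\,\mathcal L^k(N)+\mathcal L^k(N)^{1/2}\big)\le\frac CL.$$

Fix $L$, independently of $\varepsilon$, so that the right side is at most $m/8$.

*Step 3: Smoothing.* The mollifications of $w$ satisfy the first two bounds in (3.10). They converge to $w$ uniformly, and their Hessians converge to $D^2w$ almost everywhere. By (3.5), $w\ne\varepsilon h$ a.e. on $F$, so the signs in $J$ converge as well. By dominated convergence we can choose a mollification $w_\varepsilon$ with $J(w_\varepsilon)\ge J(w)-m/8$. Then $J(w_\varepsilon)\ge m/4-C\sqrt\varepsilon$, which proves (3.4). □

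Write $z=(x,y)\in\mathbf R^k\times\mathbf R^{n-k}$ and $\pi(z)=x$. Let $a'$ be the upper left $k\times k$ block of $a$, and put

$$S'=\{z\in S:\det a'(z)>0\}.$$

**THEOREM 3.3 (Second order rectifiability of Green pairs)**

*Let $(\mu,a)$ be a Green pair on $S\subset\mathbf R^n$, and let $1\le k<n$.*

*a) Let $h:\mathbf R^k\to\mathbf R^{n-k}$ be any Borel map. Then $\mu$-almost all of $S'\cap\operatorname{graph}h$ is covered by countably many graphs of $C^2$ maps $\mathbf R^k\to\mathbf R^{n-k}$.*

*b) Let $\mu_k$ be the restriction of $\mu$ to $\{\operatorname{rank}a\ge k\}$. Then $\mu_k$ vanishes on $\mathcal H^k$-null sets. If $\Gamma\subset S$ is a Borel set of $\sigma$-finite $\mathcal H^k$ measure, then $\mu_k$-almost all of $\Gamma$ is covered by countably many $k$-dimensional $C^2$ submanifolds.*

*c) If $\Sigma\subset S$ is a $C^2$ submanifold, then $\operatorname{range}a(z)\subset\operatorname{Tan}(\Sigma,z)$ for $\mu$-a.e. $z\in\Sigma$.*

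*Proof.* We first show that

$$\mu\big(S'\cap\pi^{-1}(N)\big)=0\qquad\text{whenever }\mathcal L^k(N)=0. \tag{3.11}$$

Fix $0\le\chi\in C_c^\infty(S)$. Let $\nu$ and $\bar a\,\nu$ be the images under $\pi$ of $\chi\mu$ and $\chi a'\mu$. Testing (2.4) with $\chi(z)\psi(x)$ shows that $(\nu,\bar a)$ is a Green pair on $\mathbf R^k$. The function $\det^{1/k}$ is concave on positive semidefinite matrices. So by Jensen's inequality the image of $\chi(\det a')^{1/k}\mu$ is at most $(\det\bar a)^{1/k}\nu$. Now (F1) gives (3.11).

a) By inner regularity it suffices to cover $\mu$-almost all of a compact set $Z\subset S'\cap\operatorname{graph}h$. By (3.11), the image of $\mu|_Z$ under $\pi$ has a finite Borel density $\rho$, which we take to vanish outside $\pi(Z)$.

Fix a component $h_l$ of $h$. Among all countable unions of sets $\{\rho>0,\ h_l=g\}$ with $g\in C^2(\mathbf R^k)$, choose one of maximal Lebesgue measure. Let $F_0$ be its complement in $\{\rho>0\}$. By maximality, $h_l$ satisfies (3.3) on $F_0$.

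Suppose that $\mathcal L^k(F_0)>0$. Apply Lemma 3.2 to $h_l$ and $A(x)=\rho(x)\,a'(x,h(x))$, and put

$$\varphi_\varepsilon(x,y)=w_\varepsilon(x)-\varepsilon y_l,\qquad H=Z\cap\pi^{-1}(F).$$

Along any sequence $\varepsilon\to0$, the functions $\varphi_\varepsilon$ satisfy the hypotheses of Lemma 3.1 b). But

$$\int_H\operatorname{sign}(\varphi_\varepsilon)\,a:D^2\varphi_\varepsilon\,d\mu=\int_F\operatorname{sign}(w_\varepsilon-\varepsilon h_l)\,A:D^2w_\varepsilon\,dx,$$

so (3.1) contradicts (3.4). Hence $F_0$ is null. Combining the functions found for the $n-k$ components in all possible ways gives the required graphs.

b) A positive semidefinite matrix of rank at least $k$ has a positive principal minor of order $k$. After permuting coordinates, it is therefore enough to treat $\mu|_{S'}$. The first assertion follows from (3.11), since $\pi$ maps $\mathcal H^k$-null sets to $\mathcal L^k$-null sets.

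A set of finite $\mathcal H^k$ measure meets $\pi^{-1}(x)$ in a finite set for $\mathcal L^k$-a.e. $x$ [F, 2.10.25]. So there is a Borel null set $N$ such that all fibres of $\Gamma\setminus\pi^{-1}(N)$ are countable. By the Lusin–Novikov theorem [Ke, 18.10], a Borel set with countable fibres is covered by countably many graphs of Borel maps. Apply a) to these graphs and (3.11) to $N$.

c) Locally, $\Sigma$ is the common zero set of $C^2$ functions whose gradients span its normal space. Apply Lemma 3.1 a) to each of them. □

## 4. Thin sets

We can now answer the question in the introduction. Let $\lambda_k(a)$ denote the $k$-th largest eigenvalue of $a$.

**THEOREM 4.1 (Characterization of thin sets)**

*Let $1\le k<n$, and let $\Gamma\subset\mathbf R^n$ be a Borel set of $\sigma$-finite $\mathcal H^k$ measure.*

*a) $\Gamma$ is $k$-thin if and only if*

$$\mathcal H^k(\Gamma\cap\Sigma)=0\quad\text{for every $k$-dimensional $C^2$ submanifold }\Sigma. \tag{4.1}$$

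*If (4.1) fails, then $G_k(\Gamma)>0$ already for some system (2.1) with a bounded Markov control and no interventions.*

*b) There are $k$-dimensional $C^2$ submanifolds $\Sigma_1,\Sigma_2,\ldots$, depending only on $\Gamma$, such that $\Gamma\setminus\bigcup_i\Sigma_i$ is $k$-thin. For every controlled process and every $i$,*

$$\operatorname{range}\sigma_t=\operatorname{Tan}(\Sigma_i,X_t)\qquad P\otimes dt\text{-a.e. on }\{t<T,\ X_t\in\Sigma_i,\ \operatorname{rank}\sigma_t\ge k\}.$$

*c) Suppose that $\Gamma$ is compact and satisfies (4.1). Then for every $R<\infty$*

$$\lim_{\delta\to0}\ \sup\ E\Big[\int_0^T\lambda_k(\sigma_t\sigma_t^T)\,1_{\{\operatorname{dist}(X_t,\Gamma)\le\delta\}}\,dt\Big]=0, \tag{4.2}$$

*where the supremum is taken over all controlled processes with $E[K_{T-}]\le R$.*

*Proof.* a) Assume (4.1). By Remark 2.4 we may work with the Green pair of Lemma 2.3. Theorem 3.3 b) and (4.1) give $\mu_k(\Gamma)=0$. By (2.5) and $G_1\ll\mu$ we have $G_k\ll\mu_k$. Hence $G_k(\Gamma)=0$.

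Conversely, suppose that (4.1) fails. After permuting coordinates, there is $g\in C_c^2(\mathbf R^k;\mathbf R^{n-k})$ such that $\{x:(x,g(x))\in\Gamma\}$ has positive Lebesgue measure. Let $B$ be a $k$-dimensional Brownian motion and $T=\infty$. The process $X=(X',X'')=(B,g(B))$ has $G_k(\Gamma)>0$, and it solves

$$dX'_t=dB_t,\qquad dX''_t=\tfrac12\Delta g(X'_t)\,dt+Dg(X'_t)\,dB_t.$$

This equation has a unique solution from each starting point. It is of the form (2.1), with the entries of $b$ and $\sigma$ as the control variables.

b) Choose a finite measure with the same null sets as $\mathcal H^k|_\Gamma$. Among countable unions of $k$-dimensional $C^2$ submanifolds, take one of maximal measure. The rest of $\Gamma$ satisfies (4.1), so it is $k$-thin by a). The second assertion follows from Lemma 2.3 and Theorem 3.3 c) by comparing dimensions.

c) Let $\Gamma_\delta$ be the closed $\delta$-neighbourhood of $\Gamma$. If (4.2) fails, there are $\eta>0$, numbers $\delta_j\to0$ and processes $X^j$ with $E[K^j_{T^j-}]\le R$ such that the measures

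$$m_j(H)=E\int_0^{T^j}\lambda_k\big(\sigma^j_t(\sigma^j_t)^T\big)\,1_H(X^j_t)\,dt$$

satisfy $m_j(\Gamma_{\delta_j})\ge\eta$. Let $M_j$ be the matrix measures of Lemma 2.3. All these measures have mass at most $R$. Along a subsequence, therefore, $m_j\to m$ and $M_j\to a\mu$ vaguely, where $\mu$ is the trace of the limit. The constant in Lemma 2.3 depends only on $R$, so $(\mu,a)$ is a Green pair.

Each $\Gamma_\delta$ is compact, so $m(\Gamma_\delta)\ge\eta$. Hence $m(\Gamma)\ge\eta$.

On the other hand, let $\Pi$ be an orthogonal projection of rank $n-k+1$. The minimax principle gives $\lambda_k(A)\le\Pi:A$ for all $A\ge0$. Thus $m_j\le\Pi:M_j$, and so $m\le(\Pi:a)\mu$. Using a countable dense set of projections, we obtain

$$m\le\big(\inf_\Pi\,\Pi:a\big)\,\mu.$$

The infimum is zero wherever $\operatorname{rank}a<k$, so $m\ll\mu_k$. But $\mu_k(\Gamma)=0$ by Theorem 3.3 b) and (4.1). This is a contradiction. □

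For one-dimensional Brownian motion, $h(B)$ is a semimartingale exactly when $h$ is a difference of convex functions [ÇJPS]. Such an $h$ is twice differentiable almost everywhere, and [T] proves the same property for viscosity solutions of elliptic equations. The next result gives second order regularity in the Lusin sense. It needs no Markov property, no uniform ellipticity and no continuity of $h$. Moreover, $h(X_t)$ only has to agree with a semimartingale *part of the time*.

**THEOREM 4.2 (A converse to Itô's formula)**

*Let $(X,Y)$ be a controlled process in $\mathbf R^k\times\mathbf R$ with volatilities $\sigma^X$ and $\sigma^Y$, and let $h:\mathbf R^k\to\mathbf R$ be Borel. Then there are $g_1,g_2,\ldots\in C^2(\mathbf R^k)$ with the following property. For $P\otimes dt$-a.e. $(\omega,t)$ such that $t<T$, $Y_t=h(X_t)$ and $\operatorname{rank}\sigma^X_t=k$, there is an index $i$ with*

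$$h(X_t)=g_i(X_t)\qquad\text{and}\qquad\sigma^Y_t=\nabla g_i(X_t)^T\sigma^X_t.$$

*Proof.* Localize as in Remark 2.4, and let $(\mu,a)$ be the Green pair of $(X,Y)$. By (2.5), at almost every $(\omega,t)$ in question, $\pi$ maps the range of $a(X_t,Y_t)$ onto $\mathbf R^k$. Since $a\ge0$, this means that $(X_t,Y_t)\in S'$. As $G_1\ll\mu$, Theorem 3.3 a) gives the first identity. The second follows from (2.5) and Theorem 3.3 c), applied to the graphs of the $g_i$. □

**EXAMPLE 4.3.** Fix a Brownian path $\beta$ on $[0,1]$ with jointly continuous local time. Let $\Gamma\subset\mathbf R^n$ be the graph of

$$h(x)=\int_0^{x_1}\beta(s)\,ds,\qquad x\in[0,1]^{n-1}.$$

This compact $C^1$ hypersurface is $(n-1)$-thin.

To see this, suppose that a $C^2$ hypersurface meets $\Gamma$ in a set of positive measure. The two are tangent at almost every common point, so $h$ agrees with a $C^2$ function on a set of positive measure. By Fubini's theorem, $\beta$ then agrees with a $C^1$ function on a set of positive measure. Let $s$ be a density point of this set which belongs to it. For small $r$, the path spends time at least $r$ within distance $Cr$ of $\beta(s)$ during $[s-r,s+r]$. But this time is $o(r)$, by the continuity of local time. So (4.1) holds.

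The set $\Gamma$ is not $(n-2)$-thin, because it contains flat pieces of dimension $n-2$. Thus the rank condition in Theorem 4.1 cannot be lowered.

**REMARK 4.4.** Suppose that a candidate $\phi$ in the verification theorem of [BØ2] has a locally Lipschitz gradient and is $C^2$ outside a closed set $\Gamma$. If $\Gamma$ has Green measure zero, mollification gives the localized Dynkin formula for $\phi$ in the usual way.

Now let $\Gamma$ have $\sigma$-finite $\mathcal H^k$ measure, and let $u$ be a Markov control with $\operatorname{rank}\sigma(z,u(z))\ge k$ on $\Gamma$. By Theorem 4.1, $\Gamma$ has Green measure zero unless, for some $i$, the range of $\sigma(z,u(z))$ equals $\operatorname{Tan}(\Sigma_i,z)$ on a subset of $\Gamma\cap\Sigma_i$ of positive $\mathcal H^k$ measure. So only the $C^2$ pieces of the exceptional set have to be examined.

Theorem 3.3 also applies outside control theory.

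**COROLLARY 4.5.** *Let $1\le k<n$.*

*a) Let $W$ be a $k$-varifold of locally bounded first variation in an open subset of $\mathbf R^n$, with weight measure $\mu$. Then $\mu$-almost all points of positive upper $k$-density lie on countably many $k$-dimensional $C^2$ submanifolds. In particular, if $W$ is rectifiable, with arbitrary real multiplicities, then $\mu$ is concentrated on countably many such submanifolds.*

*b) The jump set of a monotone map $f:\mathbf R^n\to\mathbf R^n$ is covered, up to an $\mathcal H^{n-1}$-null set, by countably many $C^2$ hypersurfaces.*

*Proof.* a) Disintegrate $W$ over $\mu$, and let $a(z)$ be the mean of the orthogonal projections onto the $k$-planes at $z$. Then $0\le a\le I$ and $\operatorname{tr}a=k$, so $\operatorname{rank}a\ge k$. Moreover,

$$\int a:D^2\psi\,d\mu=\delta W(\nabla\psi),$$

so $(\mu,a)$ is a Green pair. The points where a Radon measure has positive upper $k$-density form a Borel set of $\sigma$-finite $\mathcal H^k$ measure [F, 2.10.19]. Apply Theorem 3.3 b).

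b) By [AA], $f$ is locally of bounded variation and the symmetric part of $Df$ is a positive semidefinite matrix measure. Write it as $e\mu$ with $\operatorname{tr}e=1$. Then $a=I-e$ is positive semidefinite and has rank at least $n-1$. In the sense of distributions,

$$\sum_{i,j}\partial_i\partial_j(a_{ij}\mu)=\Delta\operatorname{div}f-\Delta\operatorname{div}f=0.$$

So $(\mu,a)$ is a Green pair. The jump set has $\sigma$-finite $\mathcal H^{n-1}$ measure. On it, $Df$ is a nonzero rank one matrix times $\mathcal H^{n-1}$. Such a matrix has nonzero symmetric part, so $\mu$ and $\mathcal H^{n-1}$ have the same null sets there. Apply Theorem 3.3 b). □

For gradients of convex functions, part b) is known from [Z] and [Al].

**REMARK 4.6.** Theorem 4.1 determines the directions of the noise on $\Sigma_i$, but not the normal drift. For example, let $Y$ be sticky Brownian motion,

$$dY_t=1_{\{Y_t=0\}}\,dt+1_{\{Y_t>0\}}\,dB^2_t.$$

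Then $(B^1,Y)$ spends positive time on a straight line while its drift points away from the line. So the identification of mean curvature in [M] has no counterpart for general Green pairs.
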